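# A Short Proof of Robust Stability for Data-driven Moving Horizon Estimation, with a Corrected Disturbance Gain

Claude

*Autonomous unpublished manuscript*

***Abstract*** — Liu *et al.* proposed a Data-driven Moving Horizon Estimator (Dd-MHE) for linear autonomous systems with offsets and stated that it is robustly globally exponentially stable. This paper gives a short proof of that stability by treating each estimate as a nearest point. The proof assumes exact historical data satisfying a rank condition, the original conditions on the weights and horizon, and feasibility of the undisturbed continuation of the true state. It gives the original decay rate, a smaller noise gain and, for convex constraints, the original coefficient of the initial error. The original disturbance gain cannot be kept, and neither can that coefficient for nonconvex constraints. We give counterexamples to both and replace them by explicit constants.

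***Note to Practitioners*** — The estimator itself is unchanged. Its sensitivity to process disturbances depends on the plant, so it cannot be read from the tuning parameters alone. A hard bound on the estimated noise should leave room for the effect of those disturbances, or the optimization may become infeasible.

## I. Introduction

During electromagnetic de-tumbling, a chaser needs the angular velocity of a target whose model it does not know. Liu *et al.* [1] estimate this velocity from the measured torque. They linearize the dynamics, represent the result by one recorded trajectory through Willems' fundamental lemma [2], [3], and apply Moving Horizon Estimation (MHE).

Their main result [1, Theorem 2] concerns a discount factor $\rho$, an output weight $\mu$ and a horizon $M$ with $\kappa^M:=4\rho^M<1$. It bounds the estimation error $e$ in terms of the disturbance $w$ and the noise $v$ by

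$$
\|e(t)\|\le \kappa^{t/2}\|e(0)\|+\sum_{j=0}^{t-1}\kappa^{(t-1-j)/2}\sqrt\mu\,\big(\|w(j)\|+\sqrt2\,\|v(j)\|\big). \tag{1}
$$

Several methods lead to bounds of this kind. Alessandri *et al.* [4], [5] optimized only the first state of the window, and in [5] compared the optimal cost with the cost at the true state. We use the same comparison. Gharbi *et al.* [6] used proximal inequalities and an observer-based warm start to obtain nominal stability for every horizon. Knüfer and Müller [7] used time-discounted costs. Schiller *et al.* [8] analyzed such costs with an $M$-step Lyapunov function, which is the shortest earlier argument known to us and the one followed in [1]. For unknown linear systems, Wolff *et al.* [9] proved robust stability under measurement noise, and Duan *et al.* [10] bounded the expected error with noisy historical data.

However, the argument of [8] needs the true trajectory to be a candidate solution, and Dd-MHE admits only undisturbed trajectories. The substitute used in [1], with entries $x(j+1)-w(j)$, misses the undisturbed dynamics by $Aw(j-1)$. In fact, **(1) is false in the generality stated in [1]**. We therefore prove the stability theorem with corrected constants and an explicit feasibility hypothesis.

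This paper makes two contributions.

1. We prove robust stability from one matrix inequality, the nearest-point property and an induction (Theorem 2). The hypotheses are exact, sufficiently rich historical data, the weight and horizon conditions of [1], and feasibility of the undisturbed continuation of the true state. For convex constraints, the horizon condition can be dropped.
2. We show by examples that the corrections are needed. We also recover (1) as printed in special cases, including the unconstrained estimator with sufficiently large $\mu$.

Section II describes the model and the data. Section III contains the estimator and the proof, and Section IV gives the examples.

*Notation*: $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is a vector of ones, $u_i$ is the $i$th coordinate vector, and $\dagger$ marks the pseudoinverse. The vector $x_{[i,j]}$ stacks $x(i),\dots,x(j)$. The Hankel matrix $H_k(x_{[i,j]})$ has the columns $x_{[l,l+k-1]}$, $i\le l\le j-k+1$.

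## II. Problem setup and preliminaries

### A. Linearized model

As in [1], the analysis concerns the system

$$
x(t+1)=Ax(t)+e_o+w(t),\qquad y(t)=Cx(t)+r_o+v(t), \tag{2}
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $A,C,e_o,r_o$ are unknown. In de-tumbling, $x$ is the angular velocity and $y$ is the torque. We call a trajectory *nominal* if $w=0$ and $v=0$.

### B. Representation by data

Throughout, the historical data $x^d_{[-T,0]},y^d_{[-T,-1]}$ form a nominal trajectory and satisfy the rank condition of [1]:

$$
\operatorname{rank}\begin{bmatrix}H_1(x^d_{[-T,-M]})\\ \mathbf 1^\top\end{bmatrix}=n+1. \tag{3}
$$

The following lemma appears in [1] and is the autonomous case of [3, Theorem 1].

**Lemma 1.** *Let $1\le m\le M$. A sequence $x'_{[0,m]},y'_{[0,m-1]}$ is a nominal trajectory if and only if, for some $\alpha$,*

$$
\begin{bmatrix}H_{m+1}(x^d_{[-T,0]})\\ H_m(y^d_{[-T,-1]})\\ \mathbf 1^\top\end{bmatrix}\alpha=\begin{bmatrix}x'_{[0,m]}\\ y'_{[0,m-1]}\\ 1\end{bmatrix}. \tag{4}
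$$

*Proof.* A nominal trajectory is an affine function of its first state. Hence affine combinations of the recorded windows are nominal. By (3), their first states fill $\mathbb R^n$. $\square$

## III. Data-driven MHE and robust stability

### A. The estimator

Fix $\rho\in(0,1)$, $\mu>0$, closed sets $\mathbb X\subseteq\mathbb R^n$ and $\mathbb V\subseteq\mathbb R^p$, and an initial guess $\hat x(0)$. At time $t\ge1$, put $m=\min\{t,M\}$ and $s=t-m$. Dd-MHE [1, Algorithm 1] minimizes

$$
J=2\rho^m\|\hat x(s|t)-\hat x(s)\|^2+\mu\sum_{j=s}^{t-1}\rho^{t-1-j}\|\hat v(j|t)\|^2 \tag{5}
$$

over states $\hat x(j|t)\in\mathbb X$, $s\le j\le t$, and residuals $\hat v(j|t)\in\mathbb V$, $s\le j<t$. These states and the outputs $y(j)-\hat v(j|t)$ must admit a representation (4). The estimate $\hat x(t)$ is the last state of any minimizer, and $e(t)=x(t)-\hat x(t)$.

By Lemma 1, the candidates are nominal trajectories, each determined by its first state $z=\hat x(s|t)$. We write $J(z)$ for the cost and $\mathbb Z_t$ for the set of feasible $z$. This set is closed, and it is convex if $\mathbb X$ and $\mathbb V$ are. Since $J$ is continuous and coercive, a minimizer $z^*$ exists whenever $\mathbb Z_t$ is nonempty.

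### B. Robust stability

**Definition 1** ([1], [7]). An estimator is *robustly globally exponentially stable* (RGES) on a class of trajectories if there are $\lambda\in(0,1)$ and $c_x,c_w,c_v>0$ such that

$$
\|e(t)\|\le c_x\lambda^t\|e(0)\|+\sum_{j=0}^{t-1}\lambda^{t-1-j}\big(c_w\|w(j)\|+c_v\|v(j)\|\big) \tag{6}
$$

for all these trajectories, all initial guesses in $\mathbb X$ and all $t\ge0$.

Our first assumption is the condition [1, (24)] on the weights in [1, Theorem 2].

**Assumption 1.** For some matrix $L$, we have $6\|A+LC\|^2\le\rho$ and $6\|L\|^2\le\mu$.

**Assumption 2.** For every $t\ge1$, the nominal trajectory starting from the true state $x(s)$ is feasible, that is, $x(s)\in\mathbb Z_t$.

*Remark 1.* Assumption 2 is the feasibility statement on which Part II of the proof of [1, Theorem 1] relies. If the true states lie in $\mathbb X$ and the true noise lies in $\mathbb V$, it holds in either of two cases:

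- $w\equiv0$;
- $A\mathbb X+e_o\subseteq\mathbb X$ and $\mathbb V=\mathbb R^p$.

The inclusion is [1, Assumption 2] applied to every $x(0)\in\mathbb X$, and the experiments in [1] leave the noise unconstrained. For bounded $\mathbb V$, the hypotheses of [1] do not even ensure that an estimate exists (Example 4).

Let $S_m$ stack the blocks $\sqrt2\rho^{m/2}I$ and $\sqrt\mu\,\rho^{(m-1-k)/2}CA^k$, $0\le k<m$. Then

$$
\|S_m\xi\|^2=2\rho^m\|\xi\|^2+\mu\sum_{k=0}^{m-1}\rho^{m-1-k}\|CA^k\xi\|^2, \tag{7}
$$

and $J(z)=\|S_mz-b\|^2$ for a vector $b$ independent of $z$. Thus $S_mz^*$ is a point of $S_m\mathbb Z_t$ nearest to $b$.

**Proposition 1.** *Under Assumption 1, $2\|A^m\xi\|\le\|S_m\xi\|$ for all $m\ge1$ and $\xi\in\mathbb R^n$.*

*Proof.* Apply $\|f-g\|^2\le3\|f\|^2+\frac32\|g\|^2$ to $A\xi=(A+LC)\xi-LC\xi$. This gives
$$4\|A\xi\|^2\le2\rho\|\xi\|^2+\mu\|C\xi\|^2,$$
which is the case $m=1$. By induction,
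$$4\|A^{m+1}\xi\|^2\le2\rho\|A^m\xi\|^2+\mu\|CA^m\xi\|^2\le\rho\|S_m\xi\|^2+\mu\|CA^m\xi\|^2=\|S_{m+1}\xi\|^2.\qquad\square$$

From now on, let $c_x=1$ if $\mathbb X$ and $\mathbb V$ are convex, and $c_x=\sqrt2$ otherwise. Define

$$
\gamma_k=\|A^k\|+\sqrt\mu\sum_{i=0}^{k-1}\rho^{(k-1-i)/2}\|CA^i\|. \tag{8}
$$

**Theorem 1** (One window). *Under Assumptions 1 and 2, for every $t\ge1$,*

$$
\|e(t)\|\le c_x\rho^{m/2}\|e(s)\|+\sum_{j=s}^{t-1}\Big(\gamma_{t-1-j}\|w(j)\|+\sqrt\mu\,\rho^{(t-1-j)/2}\|v(j)\|\Big). \tag{9}
$$

*Proof.* Let $z\in\mathbb Z_t$. Both $S_mz$ and $S_mz^*$ lie within $\sqrt{J(z)}$ of $b$, so they are at most $2\sqrt{J(z)}$ apart. In the convex case, optimality gives $(b-S_mz^*)^\top S_m(z-z^*)\le0$, so they are at most $\sqrt{J(z)}$ apart. In either case, Proposition 1 yields

$$
\|A^m(z-z^*)\|\le\frac{c_x}{\sqrt2}\sqrt{J(z)}. \tag{10}
$$

Take $z=x(s)$, and put $d(k)=\sum_{j=s}^{k-1}A^{k-1-j}w(j)$. The nominal trajectory from $z$ has states $x(k)-d(k)$ and residuals $v(k)+Cd(k)$. Hence $e(t)=d(t)+A^m(z-z^*)$. Bounding $\sqrt{J(z)}$ by the sum of the square roots of its terms, we obtain

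$$
\|e(t)\|\le\|d(t)\|+c_x\rho^{m/2}\|e(s)\|+\sqrt\mu\sum_{k=s}^{t-1}\rho^{(t-1-k)/2}\|v(k)+Cd(k)\|.
$$

Insert the definition of $d$ and use the triangle inequality. The coefficient of $\|w(j)\|$ is then $\gamma_{t-1-j}$. $\square$

**Theorem 2** (RGES of Dd-MHE). *Let Assumptions 1 and 2 hold, and let $\lambda\in(0,1)$ satisfy $\lambda^M\ge c_x\rho^{M/2}$. Then (6) holds for all $t\ge0$, with $c_x$ as above and*

$$
c_w=\max_{0\le k<M}\lambda^{-k}\gamma_k,\qquad c_v=\sqrt\mu. \tag{11}
$$

*In particular, $\lambda=\sqrt\kappa$ is allowed if $\kappa^M=4\rho^M<1$. For convex constraints, $\lambda=\sqrt\rho$ is allowed for every $M\ge1$.*

*Proof.* Put $g(j)=c_w\|w(j)\|+c_v\|v(j)\|$. Since $\lambda\ge\sqrt\rho$, the sum in (9) is at most $\sum_{j=s}^{t-1}\lambda^{t-1-j}g(j)$. This proves (6) for $1\le t\le M$, where $s=0$, and the case $t=0$ is trivial. For $t>M$, it gives

$$
\|e(t)\|\le\lambda^M\|e(t-M)\|+\sum_{j=t-M}^{t-1}\lambda^{t-1-j}g(j).
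$$

So (6) at time $t-M$ implies (6) at time $t$. $\square$

*Remark 2.* The proofs in [1], [8] carry a perturbed Lyapunov inequality along the true and estimated trajectories. They then split its squared terms to rebuild the cost, iterate over windows and take square roots. We keep the passage from window to window. Inside a window, the only dynamical estimate needed is Proposition 1, which involves no noise, disturbance, offset or optimizer. A single distance estimate then handles the prior and all residuals together.

### C. Consequences

The proof of the main theorem is complete. The next three results relate it to the exact wording of [1].

**Corollary 1** (The printed bound). *Let Assumption 1 hold and $\kappa^M=4\rho^M<1$. Then (1) holds in each of the following cases:*

*(a) The constraints are convex, Assumption 2 holds, and either $w\equiv0$ or $c_w\le\sqrt\mu$ for $\lambda=\sqrt\kappa$.*

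*(b) There are no constraints, and $\mu$ exceeds a threshold depending on $A,C,\rho,M$.*

*Proof.* Case (a) follows from Theorem 2. In case (b), Assumption 2 is automatic, and $\delta=z^*-x(s)$ minimizes
$$2\rho^m\|\delta+e(s)\|^2+\mu\|O\delta-\eta\|^2.$$
Here $O$ stacks $\rho^{(t-1-k)/2}CA^{k-s}$ and $\eta$ stacks $\rho^{(t-1-k)/2}(v(k)+Cd(k))$, for $s\le k<t$. Thus $e(t)=d(t)-A^m\delta$ is linear in $(e(s),v,w)$.

The response to $(e(s),v)$ obeys (9) with $w=0$. For the response to $w$ alone, $O^\dagger\eta$ minimizes the second term, so $\|\delta\|\le\|O^\dagger\eta\|$. This bound does not involve $\mu$. Hence (9) holds with the $\gamma_k$ replaced by constants independent of $\mu$. The proof of Theorem 2 then gives a gain $c_w$ independent of $\mu$, and $c_w\le\sqrt\mu$ for large $\mu$. $\square$

In [1], Assumption 1 is inferred from observability. That inference fails (Example 4), but stability survives.

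**Corollary 2** (Observability in place of Assumption 1). *Let $(A,C)$ be observable, $M\ge n$ and $4\rho^M<1$. For all sufficiently large $\mu$, Dd-MHE is RGES on the trajectories satisfying Assumption 2.*

*Proof.* For $m=M$, the sum in (7) is positive definite. So the inequality of Proposition 1 holds for $m=M$ once $\mu$ is large. For $m<M$, it holds up to a common factor $\beta\ge1$, because $S_m$ is injective. Therefore (9) holds for $t\ge M$, and it holds up to the factor $\beta$ for $t<M$. The same induction gives (6) with its right side multiplied by $\beta$. $\square$

**Corollary 3** (Polyhedra in place of Assumption 2). *Let Assumption 1 hold, and let $\mathbb X,\mathbb V$ be convex polyhedra. Then Dd-MHE is RGES on the trajectories with $x(t)\in\mathbb X$ and $v(t)\in\mathbb V$ along which its problems are feasible. Only $c_w$ changes in Theorem 2.*

*Proof.* Here $\mathbb Z_t=\{z:Gz\le h\}$, where $G$ depends on $t$ only through $m$. Hoffman's theorem [11] states that the distance from $z$ to a nonempty set of this form is at most $K_G\|(Gz-h)_+\|$, with $K_G$ depending only on $G$.

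The point $x(s)$ violates the inequalities by at most a constant times $\max_k\|d(k)\|$. So some $z\in\mathbb Z_t$ lies within a constant times $\sum_{j=s}^{t-1}\|w(j)\|$ of $x(s)$. Using this $z$ in (10) adds at most $(\|A^m\|+\|S_m\|)\|z-x(s)\|$ to (9), which only enlarges the $\gamma_k$. $\square$

## IV. Examples

This section shows why Theorem 2 differs from (1). Offsets, noise and unspecified disturbances are zero. In Examples 1–3, the pair $(A,C)$ is observable, Assumptions 1 and 2 hold, $A\mathbb X\subseteq\mathbb X$, and $4\rho^M<1$. Historical data starting at $u_n$ with $T\ge M+n$ satisfy (3) in every example.

### A. The disturbance gain

**Example 1** (No gain depending only on the tuning works). Fix $\rho$, $\mu$ and $M\ge2$, and impose no constraints. For $a>0$, let

$$
A=\begin{bmatrix}0&a\\0&0\end{bmatrix},\qquad C=\frac{3a}{\sqrt\mu}I,\qquad L=-AC^{-1}.
$$

Then $A+LC=0$ and $6\|L\|^2=2\mu/3$. Take $x(0)=\hat x(0)=0$ and $w(0)=u_2$. We get $\hat x(2)=A^2z^*=0$ and $x(2)=au_1$. Thus $\|e(2)\|=a$ is arbitrarily large, while (1) asserts $\|e(2)\|\le\sqrt{\kappa\mu}$. Our bound (9) gives $\gamma_1=4a$.

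**Example 2** (With constraints, no tuning rescues (1)). Let $\mathbb X$ be the closed unit ball of $\mathbb R^3$, let $\mathbb V=\mathbb R$, and set

$$
Au_1=0,\qquad Au_2=u_1/3,\qquad Au_3=u_2/3,\qquad C=45u_1^\top.
$$

Since $\|A\|=1/3$ and $(A+LC)u_2=u_1/3$ for every $L$, Assumption 1 holds exactly when $\rho\ge2/3$. This forces $M\ge2$. Take $x(0)=\hat x(0)\in\mathbb X$ and $w(0)=\varepsilon u_1$, with $\varepsilon>0$ small. Then $\|e(1)\|=\varepsilon$, so (1) fails if $\mu<1$.

For $\mu\ge1$, put $\sigma=1/(15\sqrt\mu)$ and $x(0)=(u_2-\sigma u_3)/\sqrt{1+\sigma^2}$. At $t=2$, the substitution $z=x(0)+\varepsilon\xi$ gives

$$
J/\varepsilon^2=2\rho^2\|\xi\|^2+\mu\rho(45\xi_1)^2+\mu(45-15\xi_2)^2,
$$

and $\|e(2)\|=\varepsilon|\xi_3|/9$ at the minimizer. As $\varepsilon\downarrow0$, the feasible sets for $\xi$ increase, and their union is dense in the half-space $\xi_2\le\sigma\xi_3$. By strong convexity, the minimizers converge to the minimizer over that half-space.

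The unconstrained minimizer has $\xi_2>0=\xi_3$, so the limit lies on the boundary $\xi_2=\sigma\xi_3$, with $\xi_1=0$. It minimizes $2\rho^2(1+\sigma^2)\xi_3^2+(45\sqrt\mu-\xi_3)^2$, whence

$$
\xi_3=\frac{45\sqrt\mu}{1+2\rho^2(1+\sigma^2)}>9\sqrt\mu.
$$

So $\|e(2)\|>\sqrt\mu\,\varepsilon$ for small $\varepsilon$. For this one system, (1) fails for every admissible $\rho,\mu,M$.

### B. The remaining conditions

**Example 3** (The coefficient $c_x=1$ needs convexity). Let $A=0.8$, $C=0.4$, $L=-1$, $\rho=0.96$ and $\mu=6$. Take $\mathbb X=\mathbb R$, $\mathbb V=\{0,-0.52\}$ and $\hat x(0)=x(0)+1$. At $t=1$, the feasible points are $x(0)$ and $x(0)+1.3$, with costs $1.92$ and $1.7952$. Hence $|e(1)|=1.04>|e(0)|$, contrary to (1).

**Example 4** (Neither assumption is automatic). The pair $A=u_1u_2^\top$, $C=u_1^\top$ on $\mathbb R^2$ is observable. Yet $\|(A+LC)u_2\|=1$ for every $L$, so Assumption 1 fails.

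Next take $A=0$, $C=1$, $\mathbb X=\mathbb R$, $\mathbb V=[-1,1]$, $M\ge2$ and $w(0)=2$. The hypotheses of [1] hold with $L=0$. At $t=2$, however, every nominal trajectory has $\hat v(1|2)=2\notin\mathbb V$, so no estimate exists.

## V. Conclusion

With exact historical data and the stated weight, horizon and feasibility conditions, robust stability of Dd-MHE follows from a nearest-point estimate and the inequality $2\|A^m\xi\|\le\|S_m\xi\|$. The decay rate claimed in [1] is retained. The disturbance gain necessarily depends on the system, and our bound on it may grow with the horizon. We have not treated noisy historical data, or nonpolyhedral constraints that violate Assumption 2.
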